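# What Over-parameterized Quantum Neural Networks Can Learn: Universality beyond Kernel Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parameterized quantum neural networks (QNNs) are known to converge at different rates from kernel regression. We show that they can also learn exponentially more from the same data. We study a Haar-random periodic ansatz with a Pauli measurement, trained by gradient flow on the mean-square loss. Only the data encoding is chosen, as the feature map is in a kernel method.

We prove that this model is a universal learner. For every learning rule that ignores the order of the examples and commutes with flipping all labels, some fixed encoding makes the trained QNN reproduce that rule. In particular, a single efficiently preparable encoding learns all Boolean circuits of size $s$ from $\tilde O(s)$ examples. In dimension $d$, we give a task that a QNN with $\mathrm{poly}(d)$ parameters learns from $O(\log^2 d)$ examples, while every kernel method needs $\Omega(d/\log d)$. This gap is the largest possible up to logarithmic factors. Mixed states are essential: on pure states, the fidelity kernel matches the QNN to any fixed accuracy with a constant factor more examples.

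## 1 Introduction

A quantum neural network encodes an input $x$ as a state $\rho_x$, applies a trainable circuit $U(\theta)$, and measures a fixed observable $M_0$. Its prediction $\operatorname{tr}(\rho_xU^\dagger M_0U)$ is linear in $\rho_x$. When the circuit is deep and random, the architecture carries no information about the task, so all prior knowledge lies in the encoding. This suggests that such a network can do no more than a kernel method.

**Kernel descriptions of QNNs.** Several results support this view. A deep QNN with a *trainable* observable is equivalent to a kernel method for the fidelity kernel $\operatorname{tr}(\rho_x\rho_{x'})$ (Huang et al., 2021; Schuld, 2021). For a fixed observable, tangent kernel descriptions have been derived in various wide limits (Liu et al., 2023; Girardi and De Palma, 2024).

You, Chakrabarti, Chen and Wu (2023) showed that the view is incomplete. Unitarity preserves the spectrum of $M_0$, so the tangent kernel vanishes as the predictions approach the ends of their range. They deduced that QNNs with Pauli measurements converge at most sublinearly, and they identified the true infinite-depth dynamics. Their results concern the training loss. They leave open whether the deviation matters on unseen data: can a generic over-parameterized QNN learn something that no kernel method can?

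**Contributions.** We answer this question in the model of You et al., at finite depth and without assumptions on the trajectory.

1. *Universality.* Every order-independent learning rule that commutes with flipping the labels is emulated by the QNN under some fixed encoding (Theorem 4.2). Both symmetries are necessary. Hence every concept class can be learned with a sample size governed by its VC dimension (Corollary 4.3). No early stopping is needed.
2. *An optimal separation.* The QNN can succeed with $O(\log^2d)$ examples where every kernel method, with any feature map, needs $\Omega(d/\log d)$ (Theorem 4.4). The fidelity kernel never needs more than $O(d)$.
3. *What the separation requires.* On pure states the advantage in sample size is at most a constant factor, at every depth and time (Theorem 5.1). In the regime of our construction, commuting states cannot give universality either (Proposition 5.2).

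The mechanism is the saturation that You et al. identified as a cause of slow convergence. We place the labels slightly outside the reachable range. The residuals then stabilize at a small nonzero value and keep driving the measurement toward the matrix sign of $\sum_jy_j\rho_{x_j}$. For non-commuting states, this sign can depend on the training set in an almost arbitrary way.

These are statements about the number of labeled examples. Our encodings are engineered, and the depth and training time are exponential in the input length.

**Connections to previous works.** The closest quantum result is that of Jerbi et al. (2023), who separate variational models from kernel methods on parities, following Daniely and Malach (2020). Their circuit is built for that class, and their input distribution depends on the target. They attribute the advantage to restricting the family of observables. Our ansatz is Haar random, our guarantees cover every class and distribution, and we analyze gradient flow itself.

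Abbe and Sandon (2020) and Abbe et al. (2021) proved that gradient descent on classical networks can emulate general learning algorithms. We take the notion of universality from them. They program the algorithm into the architecture and initialization, both of which are generic here.

The sign of $\sum_jy_j\rho_{x_j}$ is the Helstrom measurement, proposed as a classifier by Lloyd et al. (2020). For a linear loss, training on the unitary group is the sorting flow of Brockett (1991), a connection used by Srimahajariyapong et al. (2026). We show that a finite circuit approximates this measurement under the square loss, and we determine which learning rules it can implement.

## 2 Preliminaries

**Learning problems.** Inputs lie in $\mathcal X=\{0,1\}^n$ and labels in $\{\pm1\}$. A training set $S=\{(x_j,y_j)\}_{j=1}^m$ may contain repetitions. It is *consistent* if no input occurs with both labels. We write $-S$ for $S$ with all labels flipped. The *risk* of a predictor $\hat y$ under a distribution $\mathcal D$ is $\mathcal R(\hat y)=\mathbb E_{\mathcal D}(\hat y(x)-y)^2$.

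**Kernel methods.** A *kernel method* is a learner whose output lies in a linear space of functions of dimension at most $m+1$. The space may depend on the inputs $x_j$ and on internal randomness, but not on the labels. This covers every predictor $f_0+\sum_ja_j\mathcal K(x_j,\cdot)$ with $f_0$ and $\mathcal K$ chosen without the labels, however the $a_j$ are computed. In particular, it covers fidelity kernels and tangent kernels at initialization.

**Quantum neural networks.** An *encoding* assigns a $d\times d$ density matrix $\rho_x$ to each $x$, where $d$ is a power of two. Unless stated otherwise, $M_0$ is a Pauli measurement, so $M_0^2=I$ and $\operatorname{tr}M_0=0$.

**Definition 1** (Periodic ansatz; You et al., 2023). Fix any nonzero traceless Hermitian $H$. Draw $U_0,\dots,U_p$ independently from the Haar measure on $SU(d)$, and set
$$U(\theta)=U_pe^{-i\theta_pH}\cdots U_1e^{-i\theta_1H}U_0,\qquad M(\theta)=U(\theta)^\dagger M_0U(\theta).$$

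**Training.** The residuals are $r_j=y_j-\operatorname{tr}(\rho_{x_j}M(\theta))$ and the loss is $L=\frac1{2m}\sum_jr_j^2$. We run the gradient flow $\dot\theta=-\eta\nabla L$ with the normalization of You et al.,
$$\eta=\frac m{pZ},\qquad Z=\frac{\operatorname{tr}H^2}{d^2-1}.$$
We take $\theta(0)=0$, since any other independent starting point is absorbed by the $U_l$. We write $M(t)=M(\theta(t))$ and $\hat y_t(x)=\operatorname{tr}(\rho_xM(t))$.

**Other notations.** The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. The standard basis vectors are $e_a$, and $\operatorname{sign}0=0$. In Sections 3 and 4, the accuracy $\epsilon\le1/8$ is a power of two.

## 3 Long-Time Dynamics of Saturated QNNs

Let $R(t)=\sum_jr_j(t)\rho_{x_j}$. The *asymptotic dynamics* of You et al. is $\dot M=[M,[M,R]]=2(R-MRM)$. Their comparison with finite $p$ presupposes exponential decay of the loss, which fails in our setting. We use an unconditional bound instead.

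**Lemma 3.1** (Finite-depth error). *With probability at least $1-\delta$ over the ansatz, the following holds for every encoding, every training set of size $m$ and all $t\ge0$:*
$$\dot M=2(R-MRM)+E,\qquad\|E(t)\|\le\frac{136\,m^2d^4\max\{1,t\}}{\sqrt{p\delta}}.\tag{1}$$

A direct Grönwall estimate would amplify this error exponentially in $t$. The next lemma shows that a spectral gap prevents the amplification.

**Lemma 3.2** (Robust sorting). *Let $M(t)$, $0\le t\le T$, be a $C^1$ curve of Hermitian matrices with $M^2=I$. Suppose $\dot M=2(R-MRM)+E$, where $R(t)$ is Hermitian and $\|E(t)\|\le\xi(t)$ for a continuous $\xi$. Let $\mathcal V$ be a fixed subspace and $g>0$. Assume that, for all $t\le T$ and all unit vectors $\phi\in\mathcal V$ and $\psi\perp\mathcal V$:*

1. *$R(t)\mathcal V\subseteq\mathcal V$ and $\langle\phi,R(t)\phi\rangle-\langle\psi,R(t)\psi\rangle\ge g$;*
2. *$\langle\phi,M(0)\phi\rangle\ge-1/2$;*
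3. *$J(t):=\int_0^te^{-g(t-s)/4}\xi(s)\,ds\le1/8$.*

*Then $\|M(t)\phi-\phi\|\le2e^{-gt/4}+J(t)$ for all such $t$ and $\phi$.*

**Encodings that saturate.** We use a noisy basis encoding whose noise carries a weak dependence on the input.

**Definition 2** (Graph encoding). Identify $\mathcal X$ with a subset of $\{1,\dots,D\}$, and let $d\ge512D$. For each $x$, let $A_x$ be a real symmetric $D\times D$ matrix with zero diagonal and entries in $[-1,1]$, padded with zeros to size $d$. For $0<\beta\le\epsilon/d^2$, set
$$\rho_x=(1-\epsilon)\,e_xe_x^\dagger+\epsilon\,I/d+\beta A_x.\tag{2}$$

The following procedure prepares $\rho_x$, and so shows that it is a state. With probability $1-\epsilon$, output $e_x$. Otherwise draw $a,b$ independently and uniformly from $\{1,\dots,d\}$. If $a=b$, output $e_a$. If $a\ne b$, output $(e_a\pm e_b)/\sqrt2$, where the random sign has mean $\beta d^2(A_x)_{ab}/\epsilon$. Each copy requires computing only one entry of $A_x$.

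Write $A_S=\sum_jy_jA_{x_j}$.

**Theorem 3.3** (Training computes a matrix sign). *Let $B\ge\max\{d,m,1/\epsilon\}$ be a power of two. Use a graph encoding with $\beta=B^{-40}$, and let $p\ge B^{334}/\delta$. With probability at least $1-\delta-2e^{-d/64}$ over the ansatz, the following hold for every consistent $S$ of size $m$ and every $t\ge B^{80}$.*

1. *$|\hat y_t(x_j)-y_j|\le2\epsilon$ for all $j$.*
2. *Let $\phi$ be a unit eigenvector of $A_S$ that is orthogonal to all $e_{x_j}$, with eigenvalue $\mu$ satisfying $|\mu|\ge1/B$. Then $\|M(t)\phi-\operatorname{sign}(\mu)\phi\|\le\epsilon$.*

The exponents have not been optimized. The proofs for this section are in Appendix A.

## 4 Universality of QNNs

From now on in this section, $m$ is odd. This costs at most one discarded example.

A *rule* $\mathcal A$ maps each consistent $S$ of size $m$ to a function $\mathcal A_S:\mathcal X\to\{-1,0,1\}$. An encoding **emulates $\mathcal A$ at scale $B$** if, for every $\delta>0$ and $p\ge B^{334}/\delta$, the following holds with probability at least $1-\delta-2e^{-d/64}$ over the ansatz. For every consistent $S$ of size $m$ and every $t\ge B^{80}$:

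- $|\hat y_t(x_j)-y_j|\le2\epsilon$ at every training input;
- $|\hat y_t(z)-\mathcal A_S(z)|\le2\epsilon$ at every other $z$ with $\mathcal A_S(z)\ne0$.

The encoding is fixed before $S$ is seen.

**Rules of higher order in the labels.** For $g:\mathcal X\to\mathbb Z$, write $\langle g,S\rangle=\sum_jy_jg(x_j)$. The simplest kernel classifier takes the sign of one such linear form. We allow sums of products of them.

**Definition 3** (Label form). A *label form* of order $k$, with $q$ terms and height $G\ge1$, is an expression
$$F_S(z)=\sum_{h=1}^q\prod_{i=1}^k\langle g_{z,h,i},S\rangle,\qquad g_{z,h,i}:\mathcal X\to\mathbb Z\cap[-G,G].$$

**Theorem 4.1** (Emulation of label forms). *For every label form of odd order $k\ge3$, some graph encoding on $n+\log_2(kq)+O(1)$ qubits emulates $\operatorname{sign}F$ at a scale $B$ with*
$$\log B=O\big(n+k\log(mqG/\epsilon)\big).$$
*If $(z,h,i,x)\mapsto g_{z,h,i}(x)$ has a Boolean circuit of size $s$, then $\rho_x$ can be prepared from $x$ by a quantum circuit of size $\mathrm{poly}(s,\log B)$.*

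The proof attaches $q$ odd cycles to each vertex $z$, with alternating weak and strong edges. The strong edges pair up all vertices except $z$. Thus $e_z$ is nearly an eigenvector of $A_S$, and its small eigenvalue has the sign of $F_S(z)$.

**Arbitrary learning rules.** Under any encoding, the QNN has two symmetries. Reordering $S$ does not change the loss. Replacing $(S,M_0)$ by $(-S,-M_0)$ preserves the loss and negates all predictions. Since $-M_0$ is unitarily conjugate to $M_0$ and $U_p$ is Haar random, flipping the labels therefore negates the trained predictor in distribution. These are the only restrictions on the rules that a QNN can follow at unseen inputs.

**Theorem 4.2** (Universality). *Let $\mathcal A$ be a $\{\pm1\}$-valued rule that is independent of the order of the examples and satisfies $\mathcal A_{-S}=-\mathcal A_S$. Some encoding on $O(mn)$ qubits emulates $\mathcal A$ at a scale $B$ with $\log B=\mathrm{poly}(m,n,\log\frac1\epsilon)$. If $(S,z)\mapsto\mathcal A_S(z)$ has a circuit of size $s$, the states have preparation circuits of size $\mathrm{poly}(s,m,n,\log\frac1\epsilon)$.*

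**Corollary 4.3** (Learning any class). *Let $\mathcal C$ be a class of functions $\mathcal X\to\{\pm1\}$. In each case below, there are an encoding and a scale $B$ with the following property. For every input distribution, every target in $\mathcal C$ and every $p\ge B^{334}/\delta$, with probability at least $1-2\delta-2e^{-d/64}$ over the ansatz and $m$ independent examples,*
$$\mathcal R(\hat y_t)\le12\epsilon\quad\text{for all }t\ge B^{80}.$$

*(a) $m\ge C\epsilon^{-1}\big(\mathrm{VC}(\mathcal C)\log\frac1\epsilon+\log\frac1{\epsilon\delta}\big)$, where $C$ is an absolute constant. The encoding uses $O(mn)$ qubits.*

*(b) $m\ge8\epsilon^{-1}\ln(2|\mathcal C|/\delta)$. The encoding is that of Theorem 4.1 for*
$$F_S(z)=\sum_{h\in\mathcal C}h(z)\langle h,S\rangle^k,\tag{3}$$
*where $k$ is the least odd integer with $k\ge\epsilon^{-1}\ln(4|\mathcal C|)$.*

In (b), the preparation circuit only evaluates individual hypotheses, and gradient flow performs the search among them. Taking $\mathcal C$ to be the list of all Boolean circuits of size $s\ge n$ gives one polynomial-size encoding that learns all of them from $O(s\log s)$ examples, for fixed $\epsilon$ and $\delta$.

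**Separation from all kernels.** In the next theorem the input distribution is fixed and known to the kernel method.

**Theorem 4.4** (Exponential separation). *Fix $\epsilon$ and $\delta$, and let $n$ be large.*

*(a) There are an input distribution and an encoding with the following properties. The dimension satisfies $2^n\le d=O(n2^n)$, and the states have $\mathrm{poly}(n)$-size preparation circuits.*

- *For every parity function, the QNN reaches risk at most $4\epsilon^2$ from $O(\log^2d)$ examples, with probability at least $1-3\delta$. It uses $\mathrm{poly}(d)$ parameters and $\mathrm{poly}(d)$ time.*
- *Every kernel method with fewer than $2^{n-1}=\Omega(d/\log d)$ examples has expected risk at least $1/4$ on a uniformly random parity.*

*(b) There are an absolute constant $c>0$ and a list $\mathcal C_n$ of $2^n$ functions with the following property. For uniform inputs and a uniform target in $\mathcal C_n$, the sign of the output of any kernel method with $m+1\le c2^n$ has expected classification error at least $0.45$. By Corollary 4.3(b), a QNN learns $\mathcal C_n$ from $O(n)$ examples.*

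Part (b) shows that thresholding the kernel predictor does not close the gap. The proofs for this section are in Appendix B.

## 5 When Kernels Match QNNs

**States of low rank.** The next theorem holds at every depth and time. It also allows any measurement spectrum, including the scaled measurements of You et al.

**Theorem 5.1** (Limits of the advantage). *Let $M_0$ be traceless and Hermitian with $\|M_0\|\le\gamma$. Suppose every $\rho_x$ has rank at most $\nu$ and purity $\operatorname{tr}\rho_x^2\le\zeta\le1$. Set*
$$\Gamma=\gamma^2\zeta\min\{2m\nu,\,d\}.$$
*For every $\epsilon\in(0,1]$, there is a kernel method for the fidelity kernel that uses $\lceil16\Gamma/\epsilon^2\rceil$ examples and has the following guarantee. For all $\mathcal D$, $p$ and $t$, its expected risk exceeds that of the QNN trained on $m$ examples by at most $\epsilon$.*

*For a Pauli measurement under the asymptotic dynamics, one may also take $\Gamma=64m^2t^2$.*

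For Pauli measurements and fixed accuracy, this has three consequences.

- On pure states, $O(m)$ examples suffice for the kernel method.
- On any states, $O(d)$ examples suffice. Thus Theorem 4.4(a) is optimal up to logarithmic factors.
- Under the asymptotic dynamics, an exponential advantage from polynomially many examples requires exponential training time.

**Commuting states.** High rank alone does not give universality. The next result keeps the format of (2), in which the input affects a small fraction of the dimensions, but requires the states to commute.

**Proposition 5.2** (Commuting encodings). *There is an absolute constant $C$ such that the following holds. Let $\rho_x=\sigma_x+\lambda_xI$, where the $\sigma_x$ commute and are supported on a fixed subspace of dimension $D\le d/C$. Train by the asymptotic dynamics on the task of Theorem 4.4(b), with $m+1\le c2^n$. With probability $1-2e^{-\Omega(d)}$ over $M(0)$, the risk averaged over the target is at least $1/2$ at all times.*

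Both proofs are in Appendix C.

## 6 Limitations and Outlook

Our encodings are designed for the purpose, and their informative component $\beta A_x$ is exponentially small. We assume exact gradients and claim no computational speed-up. Theorem 5.1 shows that high rank and, in the asymptotic dynamics, long training are unavoidable. It would be interesting to find the same effect in natural families of mixed states, such as thermal states.

The emulation theorems allow arbitrary labels on distinct inputs, but not conflicting labels on the same input. Extending them to that case would cover agnostic learning under every distribution.

The comparison of over-parameterized QNNs with kernels thus depends on the states. Experiments with pure inputs and Pauli measurements can reveal different convergence rates, but they cannot reveal a large advantage in sample size for the Haar-random ansatz.

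## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $W_l(\theta)=U_{l-1}e^{-i\theta_{l-1}H}\cdots U_0$ be the part of the circuit before the $l$-th rotation, and let $H_l=W_l^\dagger HW_l$. Then $\partial M/\partial\theta_l=i[H_l,M]$.

Following You et al. (2022, 2023), consider the operator
$$Y_\theta(X)=\frac1{pZ}\sum_l\operatorname{tr}(H_lX)\,H_l$$
on the Euclidean space of traceless Hermitian matrices. The chain rule gives
$$\dot\theta_l=\frac1{pZ}\operatorname{tr}\big(H_l\,i[M,R]\big),\qquad\dot M=i\big[Y_\theta(i[M,R]),M\big].$$
Replacing $Y_\theta$ by the identity yields $2(R-MRM)$. Since $\|R\|_F\le\|R\|_{\rm tr}\le2m$ and $\|H\|^2\le d^2Z$, we have
$$\|E\|\le8m\|Y_\theta-\mathrm{Id}\|,\qquad\|H\|\,\|\theta(t)\|_1\le4md^2t.\tag{4}$$

The matrices $G_l=H_l(0)$ are independent Haar conjugates of $H$. Define the operators $X_l=Z^{-1}\operatorname{tr}(G_l\,\cdot)\,G_l-\mathrm{Id}$. The mean of $X_l$ is self-adjoint, has trace zero, and commutes with the irreducible conjugation action. It is therefore zero. Also $\mathbb E\|X_l\|_F^2\le d^4$. By Doob's maximal inequality, with probability at least $1-\delta$ the partial sums $\Sigma_l=X_1+\dots+X_l$ satisfy
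$$\max_{l\le p}\|\Sigma_l\|\le d^2\sqrt{p/\delta}.$$

By induction, $W_l(\theta)=W_l(0)V_l$, where $V_1=I$ and $V_{l+1}=e^{-i\theta_lG_l}V_l$. Let $O_l$ be the orthogonal map $X\mapsto V_l^\dagger XV_l$. Then $H_l=O_lG_l$ and $\|O_{l+1}-O_l\|\le2|\theta_l|\|H\|$. Summation by parts gives
$$p(Y_\theta-\mathrm{Id})=\sum_lO_lX_lO_l^{T}=O_p\Sigma_pO_p^{T}-\sum_{l<p}\big(O_{l+1}\Sigma_lO_{l+1}^{T}-O_l\Sigma_lO_l^{T}\big).$$
Hence, simultaneously for all $\theta$,
$$\|Y_\theta-\mathrm{Id}\|\le\frac{d^2}{\sqrt{p\delta}}\big(1+4\|H\|\|\theta\|_1\big).$$
Combining this with (4) proves (1). ∎

### A.2 Proof of Lemma 3.2

Assume $\mathcal V\ne0$. With $\phi$ ranging over unit vectors in $\mathcal V$, define
$$\sigma(t)=\min_\phi\langle\phi,M(t)\phi\rangle,\qquad u(t)=\max_\phi\|M(t)\phi-\phi\|.$$
Both functions are Lipschitz, and $u^2=2(1-\sigma)$.

Fix an interior time at which both are differentiable, and let $\phi$ attain the minimum. Then $\dot\sigma=\langle\phi,\dot M\phi\rangle$. Since $\phi$ is an eigenvector of the compression of $M$ to $\mathcal V$, we have $M\phi=\sigma\phi+\psi$ with $\psi\perp\mathcal V$ and $\|\psi\|^2=1-\sigma^2$. Assumption 1 gives
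$$\langle\phi,2(R-MRM)\phi\rangle=2(1-\sigma^2)\langle\phi,R\phi\rangle-2\langle\psi,R\psi\rangle\ge2g(1-\sigma^2).$$

Both $\dot M$ and $R-MRM$ anticommute with $M$, so $E$ does too. Let $\phi_\pm$ be the components of $\phi$ in the two eigenspaces of $M$. Then
$$|\langle\phi,E\phi\rangle|\le2\xi\|\phi_+\|\|\phi_-\|=\xi\sqrt{1-\sigma^2}.$$

While $u^2\le7/2$, we have $u^2/8\le1-\sigma^2\le u^2$. Therefore $u\dot u=-\dot\sigma\le-gu^2/4+\xi u$, and so
$$\dot u\le-gu/4+\xi$$
almost everywhere. This also holds where $u=0$, since $\dot u=0$ there.

Integration gives $u(t)\le\sqrt3\,e^{-gt/4}+J(t)$ for as long as $u^2\le7/2$. Since $\sqrt3+1/8<\sqrt{7/2}$, that condition never fails. ∎

### A.3 The measurement at initialization

**Lemma A.1.** *Let $N_0$ be the compression of $M(0)$ to a fixed subspace of dimension $D$. For $0<a<1$,*
$$\Pr(\|N_0\|>a)\le2\cdot81^De^{-da^2/8}.$$

*Proof.* For a fixed unit vector $\phi$, the value $\langle\phi,M(0)\phi\rangle$ is distributed as $(g_1-g_2)/(g_1+g_2)$, where $g_1,g_2$ are independent Gamma variables of shape $d/2$. Put $\lambda=s/(1-s^2)$. The probability that this ratio exceeds $s$ is at most
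$$\mathbb E\,e^{\lambda((1-s)g_1-(1+s)g_2)}=(1-s^2)^{d/2}.$$
The unit sphere of $\mathbb C^D$ has a $1/4$-net with at most $9^{2D}$ points, and $\|N_0\|$ is at most twice the largest value of $|\langle\phi,N_0\phi\rangle|$ on the net. Take $s=a/2$ and apply a union bound. ∎

For $a=1/2$ and $d\ge512D$, the bound is at most $2e^{-d/64}$.

### A.4 Proof of Theorem 3.3

Put $T=B^{80}$ and $\alpha=1-\epsilon$, and note that $B\ge512$. By Lemmas 3.1 and A.1, with the stated probability:

- $\|E(t)\|\le\beta^2$ for $t\le T$;
- the compression of $M(0)$ to $\mathbb C^D$ has norm at most $1/2$.

We work on this event. Assumption 2 of Lemma 3.2 then holds for both $M$ and $-M$ on every subspace of $\mathbb C^D$.

Multiples of $I$ affect neither the predictions nor $R-MRM$. Writing $e_j$ for $e_{x_j}$, we therefore replace $\rho_{x_j}$ by $\tilde\rho_j=\alpha e_je_j^\dagger+\beta A_{x_j}$. We use the bounds $\|A_x\|\le B$, $\|A_x\|_{\rm tr}\le B^2$ and $\|A_S\|\le B^2$.

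Let $s_j=r_j-\epsilon y_j$. Then
$$y_js_j=\tfrac\alpha2\|Me_j-y_je_j\|^2-\beta y_j\operatorname{tr}(A_{x_j}M).$$
Hence, at all times,
$$y_js_j\ge-\beta B^2,\qquad|s_j|\le\|Me_j-y_je_j\|+\beta B^2.\tag{5}$$

**Step 1: the training predictions saturate.** Let $R_1=\alpha\sum_jr_je_je_j^\dagger$. By (5), $y_jr_j\ge\epsilon/2$. Since $S$ is consistent, the diagonal entry of $R_1$ at a training input has the sign of its label and modulus at least $1/(4B)$.

Apply Lemma 3.2 to $R_1$ and $\mathcal V=\operatorname{span}\{e_j:y_j=1\}$, with $g=1/(4B)$. The error is at most $4\|R-R_1\|+\beta^2\le9\beta B^2$, so $J\le144\beta B^3$. The same argument for $(-M,-R_1)$ treats the negative labels. With (5), we obtain
$$|s_j(t)|\le2e^{-t/(16B)}+\beta B^4\qquad(t\le T).\tag{6}$$

**Step 2: the remaining force sorts the spectrum.** Let $Q=\sum_jy_j\tilde\rho_j$, so that
$$R=\epsilon Q+\sum_js_j\tilde\rho_j.$$
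Let $\Pi_{+}$ and $\Pi_{-}$ be the spectral projections of $Q$ for $[1/4,\infty)$ and $(-\infty,-1/4]$.

We have $Qe_j=a_je_j+\beta A_Se_j$ for a number $a_j$ with $y_ja_j\ge1/2$. On the kernel of $\Pi_{y_j}$, every eigenvalue of $Q-a_j$ has modulus at least $1/4$. Thus $v_j=\Pi_{y_j}e_j$ satisfies $\|e_j-v_j\|\le4\beta B^2$, and so $\|\tilde\rho_j-\alpha v_jv_j^\dagger\|\le9\beta B^2$.

Define
$$R_2=\epsilon Q+\alpha\sum_js_jv_jv_j^\dagger.$$
By (6), the equation for $M$ with $R_2$ in place of $R$ has error at most
$$4\|R-R_2\|+\beta^2\le\beta B^4e^{-t/(16B)}+\beta^2B^8=:\xi(t).$$

The matrix $Q$ has fewer than $B$ nonzero eigenvalues. So some interval $(\tau,\tau+\beta B^{-6})\subseteq(0,\beta B^{-5})$ contains no eigenvalue. Let $\mathcal V\subseteq\mathbb C^D$ be spanned by the eigenvectors of $Q$ with eigenvalue greater than $\tau$.

The operator $R_2(t)$ preserves the ranges of $\Pi_+$ and $\Pi_-$. By (5), it is at least $\epsilon/4-\beta B^3\ge\epsilon/8$ on the first and at most $-\epsilon/8$ on the second. On the orthogonal complement of both, it equals $\epsilon Q$. Assumption 1 of Lemma 3.2 therefore holds with $g=\beta B^{-7}$. Moreover,
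$$J(t)\le16\beta B^5+4\beta B^{15}\le5\beta B^{15},\qquad2e^{-gT/4}\le\beta.$$
Apply the lemma, and repeat the argument for $(-M,-Q)$. Every unit eigenvector $\phi$ of $Q$ whose eigenvalue $\lambda$ has $|\lambda|\ge\beta B^{-5}$ then satisfies
$$\|M(T)\phi-\operatorname{sign}(\lambda)\phi\|\le\beta B^{16}.\tag{7}$$

**Step 3: the conclusion persists.** For any orthonormal eigenbasis $(\phi_i)$ of $Q$, with eigenvalues $\lambda_i$,
$$\Phi(M):=\|Q\|_{\rm tr}-\operatorname{tr}(QM)=\tfrac12\sum_i|\lambda_i|\,\|M\phi_i-\operatorname{sign}(\lambda_i)\phi_i\|^2.\tag{8}$$
The eigenvalues of modulus below $\beta B^{-5}$ contribute at most $2\beta B^{-4}$ in total. Since $\|Q\|_{\rm tr}\le2B$, inequality (7) gives
$$\Phi(M(T))\le2\beta B^{-4}+\beta^2B^{33}.$$

Expand $r_j=\epsilon y_j+s_j$ and use $\sum_jy_js_j=m\alpha-\operatorname{tr}(QM)$. This gives
$$\frac{mL}\epsilon=\text{const}+\Phi(M)+\frac1{2\epsilon}\sum_js_j^2.$$
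By (6), the last term is at most $2\beta^2B^{10}$ at time $T$. The loss never increases along the gradient flow. Hence, for all $t\ge T$,
$$\Phi(M(t))+\frac1{2\epsilon}\sum_js_j(t)^2\le3\beta B^{-4}.$$

Both terms on the left are nonnegative. In particular $|s_j|\le\epsilon$, which proves the first claim.

A vector $\phi$ as in the second claim is an eigenvector of $Q$ with eigenvalue $\beta\mu$. Include it in the basis in (8). Then $\|M(t)\phi-\operatorname{sign}(\mu)\phi\|^2\le6B^{-3}\le\epsilon^2$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

The construction is in the spirit of the perturbative gadgets of Kempe, Kitaev and Regev (2006).

**The graph.** Let $\kappa$ be the largest power of two not exceeding $\epsilon/(6qmG)$. For each $z\in\mathcal X$ and each $h\le q$, attach to the vertex $z$ a cycle through new vertices,
$$z=b_0,\ a_1,\ b_1,\ \dots,\ a_{k-1},\ b_{k-1},\ a_k=z.$$
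In $A_x$, the edges of this cycle have the following weights:

- the *strong* edge $a_ib_i$ has weight $1$, for $1\le i\le k-1$;
- the *weak* edge $b_{i-1}a_i$ has weight $\kappa\,g_{z,h,i}(x)$, for $1\le i\le k$.

There are $D=2^n(1+2(k-1)q)$ vertices. Let $d$ be the least power of two with $d\ge512D$. Let $B$ be the least power of two with $B\ge\max\{d,(m/\kappa)^k\}$, and set $\beta=B^{-40}$.

The bounds on $d$ and $B$ follow. The procedure after Definition 2 gives the preparation circuit. All its probabilities are dyadic with $O(\log B)$ bits, so the preparation is exact.

**An eigenvector near $e_z$.** Fix $S$ and an input $z$ outside it with $F_S(z)\ne0$. In $A_S$, every strong edge has weight $\ell=\sum_jy_j$. Since $m$ is odd, $1\le|\ell|\le m$. The weak edges have weights $w_{h,i}=\kappa\langle g_{z,h,i},S\rangle$, of modulus at most $\epsilon/(6q)$.

The block of $A_S$ on $z$ and its cycles is
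$$\begin{pmatrix}0&v^T\\v&P\end{pmatrix},\qquad P=\bigoplus_hP_h,\qquad v=\bigoplus_h\big(w_{h,1}e_{a_1}+w_{h,k}e_{b_{k-1}}\big),$$
where $P_h$ is the weighted path $a_1,b_1,\dots,b_{k-1}$. We have $\|v\|\le\epsilon/4$.

The strong edges form a perfect matching of $P$, and its weak edges form a matching. So every eigenvalue of $P$ has modulus at least $1/2$. For $|\mu|\le1/4$ it follows that $\|(\mu-P)^{-1}v\|\le\epsilon$. Define
$$f(\mu)=v^T(\mu-P)^{-1}v.$$

To compute $f(0)$, note that $P_h$ and its inverse are bipartite between the $a$'s and the $b$'s. The equation $P_hu=e_{a_1}$ reads
$$\ell u_{b_1}=1,\qquad w_{h,i}u_{b_{i-1}}+\ell u_{b_i}=0\quad(2\le i\le k-1).$$
As $k$ is odd, $u_{b_{k-1}}=-\ell^{1-k}\prod_{i=2}^{k-1}w_{h,i}$. Therefore
$$f(0)=-v^TP^{-1}v=2\ell^{1-k}\sum_h\prod_{i=1}^kw_{h,i}=2\kappa^k|\ell|^{1-k}F_S(z).$$

On $[-1/4,1/4]$, the function $\mu-f(\mu)$ has derivative $1+\|(\mu-P)^{-1}v\|^2\in[1,2]$. Also $|f(0)|<1/4$. So the function has a zero $\mu$ with the sign of $F_S(z)$. Since $F_S(z)$ is a nonzero integer,
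$$|\mu|\ge|f(0)|/2\ge(\kappa/m)^k\ge1/B.$$
The vector $e_z+(\mu-P)^{-1}v$ is an eigenvector of $A_S$ with eigenvalue $\mu$. Its normalization $\phi$ satisfies $\|\phi-e_z\|\le\epsilon$. It is orthogonal to every $e_{x_j}$, because $z$ is the only element of $\mathcal X$ in its block.

**The prediction.** Let $\varsigma=\operatorname{sign}F_S(z)$. Theorem 3.3 gives $\|M(t)e_z-\varsigma e_z\|\le\epsilon+2\epsilon$ for $t\ge B^{80}$. By (2),
$$0\le1-\varsigma\hat y_t(z)\le\epsilon+\tfrac12(3\epsilon)^2+\beta B^2\le2\epsilon.$$
The training inputs are covered by the first claim of Theorem 3.3. ∎

### B.2 Proof of Theorem 4.2

For consistent $S$, let $c_S=\sum_jy_je_{x_j}\in\mathbb Z^{\mathcal X}$. This vector determines $S$ up to order, and $\|c_S\|_2\le\|c_S\|_1=m$. Hence $c_S$ and $c_{S'}$ are parallel only if $S'=\pm S$ up to order. Otherwise their Gram determinant is a positive integer, and the angle $\vartheta$ between them satisfies $\cos^2\vartheta\le1-m^{-4}$.

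Let $q=2^{(n+1)m}$ be the number of labeled sequences of length $m$. Let $k\ge3$ be the least odd integer exceeding $2m^4\ln q$. Define
$$F_S(z)=\sum_{S'}\omega_{S'}\,\mathcal A_{S'}(z)\,\langle c_{S'},c_S\rangle^k,\qquad\omega_{S'}=\big\lceil(m/\|c_{S'}\|_2)^k\big\rceil,$$
where $S'$ ranges over all $q$ sequences and inconsistent sequences contribute zero. Absorbing $\omega_{S'}\mathcal A_{S'}(z)$ into the first factor shows that $F$ is a label form of height at most $2m^{k+1}$.

By the two symmetries of $\mathcal A$, each term with $c_{S'}=\pm c_S$ has the sign of $\mathcal A_S(z)$. There are at least two such terms, each of modulus at least $(m\|c_S\|_2)^k$.

Every other term has modulus at most
$$2(m\|c_S\|_2)^ke^{-k/(2m^4)}<\frac2q(m\|c_S\|_2)^k.$$
Thus $\operatorname{sign}F_S=\mathcal A_S$, and Theorem 4.1 applies. The coefficients can be computed with one evaluation of $\mathcal A$ and arithmetic on integers of $\mathrm{poly}(m,n)$ bits. ∎

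### B.3 Proof of Corollary 4.3

Suppose the emulated rule differs from the target $f$ with probability $e$. Then $\mathcal R(\hat y_t)\le4e+4\epsilon^2$. It therefore suffices to show that $e\le8\epsilon/3$ with probability at least $1-\delta$.

(a) The class $\mathcal C^\pm=\mathcal C\cup-\mathcal C$ has VC dimension at most $2\,\mathrm{VC}(\mathcal C)+1$. When $\sum_jy_j>0$, let $\mathcal A_S$ be the first member of $\mathcal C^\pm$ that fits $S$, or the constant $1$ if none does. Extend the rule by $\mathcal A_{-S}=-\mathcal A_S$, and apply Theorem 4.2.

Blumer et al. (1989) show that, in a class of VC dimension $V$, every hypothesis that fits $m$ examples has error at most $\epsilon$ with probability $1-\delta$, once $m\ge C'\epsilon^{-1}(V\log\frac1\epsilon+\log\frac1\delta)$. This gives $e\le\epsilon$.

(b) Let $\tilde h=\operatorname{sign}(\langle h,S\rangle)\,h$, and let $\hat e(\tilde h)$ be its empirical error. Then (3) becomes
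$$m^{-k}F_S(z)=\sum_h\big(1-2\hat e(\tilde h)\big)^k\,\tilde h(z),$$
a vote with nonnegative weights.

Call $\tilde h$ *good* if its true error is at most $\epsilon$. By the Chernoff bound, except with probability $2|\mathcal C|e^{-m\epsilon/8}\le\delta$, every member of $\mathcal C^\pm$ that is not good has empirical error at least $\epsilon/2$. The voters that are not good then have total weight at most $|\mathcal C|e^{-k\epsilon}\le1/4$.

The good voters include $f$, so their total weight $w$ is at least $1$. If $f(z)F_S(z)\le0$, the good voters that err at $z$ have weight at least $(w-1/4)/2\ge3w/8$. The expectation of that weight over $z$ is at most $\epsilon w$. Markov's inequality gives $e\le8\epsilon/3$. ∎

### B.4 Proof of Theorem 4.4

(a) Split the $n$ coordinates into an odd number $k=O(n/\log n)$ of blocks, each of size at most $\log_2n$. Let $\mathcal T$ be the set of strings supported within a single block, so $|\mathcal T|\le kn$. The input distribution is the equal mixture of the uniform distributions on $\mathcal X$ and on $\mathcal T$.

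Let $z^{(i)}\in\mathcal T$ agree with $z$ on block $i$ and vanish elsewhere. Take
$$F_S(z)=\prod_{i=1}^k\big\langle\mathbf 1_{\{z^{(i)}\}},S\big\rangle.$$
With $m=O(|\mathcal T|\log(|\mathcal T|/\delta))=O(n^2)$ examples, all of $\mathcal T$ is observed with probability at least $1-\delta$. In that case, for a parity $\chi$,
$$\operatorname{sign}F_S(z)=\prod_i\chi(z^{(i)})=\chi(z)\quad\text{for all }z.$$
Theorem 4.1 applies with $q=G=1$. It gives $d=\Theta(k2^n)$ and $\log B=O(n+k\log n)=O(n)$, so $B=\mathrm{poly}(d)$. This proves the claim for the QNN.

The lower bound is the standard dimension argument (Warmuth and Vishwanathan, 2005; Kamath et al., 2020). Condition on the inputs and the internal randomness, which are independent of $\chi$. Let $\Pi$ be the orthogonal projection onto the learner's space in $L^2$ of the uniform distribution. The risk is at least $\frac12(1-\|\Pi\chi\|^2)$. The parities form an orthonormal basis, so the average of $\|\Pi\chi\|^2$ is at most $(m+1)/2^n\le1/2$.

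(b) We count sign patterns, as in Ben-David et al. (2002). Put $N=2^n$. We claim that, for a small constant $c$, some list $\mathcal C_n$ of $N$ functions satisfies
$$\frac1{N^2}\sum_{f\in\mathcal C_n}\sum_{z\in\mathcal X}f(z)\operatorname{sign}X_{f,z}\le\frac1{10}\quad\text{for all real matrices $X$ of rank at most }cN.\tag{9}$$

Any $s$ real polynomials of degree at most $\Delta$ in $v\le s$ variables realize at most $(8e\Delta s/v)^v$ sign patterns in $\{-1,0,1\}^s$ (Warren, 1968; Pollack and Roy, 1993). Take $c$ to be a power of two. The entries of $X$ are quadratic in $2cN^2$ variables, so there are at most $(8e/c)^{2cN^2}$ patterns.

Choose all values $f(z)$ independently and uniformly. By Hoeffding's inequality, a fixed pattern violates (9) with probability at most $e^{-N^2/200}$. A union bound proves the claim once $2c\ln(8e/c)<1/200$.

For fixed inputs and internal randomness, the outputs of a kernel method on the $N$ targets form a matrix of rank at most $m+1$. By (9), its signs are correct on at most a $0.55$ fraction of the entries. ∎

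## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

The first step is a symmetry argument of the kind used by Ng (2004) and by Abbe and Boix-Adserà (2022).

Fix $S$. Let $\mathcal W$ be the span of the supports of the training states, and let $w=\dim\mathcal W\le m\nu$. Let $V$ be any unitary that acts as a scalar on $\mathcal W$. After adjusting its phase, we may assume $V\in SU(d)$.

Replacing $U_0$ by $U_0V$ preserves the law of the ansatz. It leaves the function $L(\theta)$ unchanged, and it turns $M(t)$ into $V^\dagger M(t)V$. So $\bar M=\mathbb E[M(t)\mid S]$ commutes with every such $V$. Hence
$$\bar M=\bar M_{\mathcal W}\oplus bI_{\mathcal W^\perp}$$
for a scalar $b$.

Since $\bar M$ is traceless and $\|\bar M\|\le\gamma$, we have $|b|(d-w)\le\gamma w$. It follows that $\|\bar M\|_F^2\le\gamma^2\min\{2w,d\}$. By convexity, $M^*=\mathbb E\,M(t)$ satisfies
$$\zeta\|M^*\|_F^2\le\Gamma,\qquad\mathcal R(M^*)\le\mathbb E\,\mathcal R(\hat y_t),\tag{10}$$
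where we identify a matrix $X$ with the predictor $x\mapsto\operatorname{tr}(\rho_xX)$.

Under the asymptotic dynamics with a Pauli measurement, $\|\dot M\|_F\le4\|R\|_F\le8m$ and $\mathbb E\,M(0)=0$. So (10) also holds with $\Gamma=64m^2t^2$. In either case, replacing $M^*$ by $0$ if necessary, we may assume $\mathcal R(M^*)\le1$.

We now use the online least-squares analysis of Cesa-Bianchi et al. (1996). Let $a=\epsilon/4$ and $m'=\lceil16\Gamma/\epsilon^2\rceil$. On $m'$ independent examples, set
$$X_1=0,\qquad X_{i+1}=X_i+\frac a\zeta\,u_i\rho_{x_i},\qquad u_i=y_i-\operatorname{tr}(\rho_{x_i}X_i).$$
With $u_i^*=y_i-\operatorname{tr}(\rho_{x_i}M^*)$, we have
$$\|X_{i+1}-M^*\|_F^2-\|X_i-M^*\|_F^2\le\frac a\zeta\big(2u_i(u_i^*-u_i)+au_i^2\big)\le\frac a\zeta\big((u_i^*)^2-(1-a)u_i^2\big).$$

Sum over $i$ and take expectations. By convexity, $\bar X=\frac1{m'}\sum_{i\le m'}X_i$ satisfies
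$$(1-a)\,\mathbb E\,\mathcal R(\bar X)\le\mathcal R(M^*)+\frac\Gamma{am'}\le\mathcal R(M^*)+\frac\epsilon4.$$
Thus $\mathbb E\,\mathcal R(\bar X)\le\mathcal R(M^*)+\epsilon$. The matrix $\bar X$ is a linear combination of the training states, so this is a kernel method for the fidelity kernel. ∎

### C.2 Proof of Proposition 5.2

Let $N(t)$ be the compression of $M(t)$ to the given subspace. For large $C$, Lemma A.1 gives $\|N(0)\|\le1/50$ with the stated probability. Fix such an $M(0)$, the training inputs and a time $t$.

Since $0\le\lambda_x\le1/(d-D)$, we have $\|\sigma_x\|_{\rm tr}\le2$. The prediction is $\hat y_t(z)=\operatorname{tr}(\sigma_zN(t))$, and
$$\dot N=2(R-NRN),\qquad R=\sum_jr_j\sigma_{x_j}.$$

We use the classical linearization of Riccati equations (see Helmke and Moore, 1994). Put
$$\Lambda=2\int_0^tR\,ds,\qquad W=e^\Lambda\,\frac{I+N(0)}{I-N(0)}\,e^\Lambda.$$
The matrices $R(s)$ commute, so $\dot W=2(RW+WR)$. Differentiation shows that $I-2(I+W)^{-1}$ solves the equation for $N$ with the same initial value. It therefore equals $N$.

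Let $a=\operatorname{artanh}(1/50)<1/40$. Then $e^{2(\Lambda-a)}\preceq W\preceq e^{2(\Lambda+a)}$. Since inversion reverses the operator order,
$$\tanh(\Lambda-a)\preceq N\preceq\tanh(\Lambda+a).$$
It follows that
$$\big|\hat y_t(z)-\operatorname{tr}(\sigma_z\tanh\Lambda)\big|\le1/20.\tag{11}$$

Work in a common eigenbasis of the $\sigma_x$, indexed by $w$. For the target $f$, the diagonal of $\Lambda$ has the form $\Lambda_f(w)=\sum_ja_j(f)\,\sigma_{x_j}(w)$.

Draw $\tau$ from the logistic law for which $\mathbb E\operatorname{sign}(u-\tau)=\tanh u$. Independently, for each $z$, draw an index $w(z)$ and a sign $\varsigma(z)\in\{-1,0,1\}$ such that
$$\mathbb E\big[\varsigma(z)\mathbf 1\{w(z)=w\}\big]=\sigma_z(w)/2\quad\text{for all }w.$$
This is possible because $\|\sigma_z\|_{\rm tr}\le2$.

The random matrix $X_{f,z}=\varsigma(z)\big(\Lambda_f(w(z))-\tau\big)$ has rank at most $m+1$, and
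$$\operatorname{tr}(\sigma_z\tanh\Lambda_f)=2\,\mathbb E\operatorname{sign}X_{f,z}.$$
By (9) and (11), the average of $f(z)\hat y_t(z)$ over $f$ and $z$ is at most $2/10+1/20=1/4$. The average risk is therefore at least $1-2\cdot\frac14=\frac12$. ∎
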